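# Counting locally maximal angles between two convex cones

Claude

*Autonomous unpublished manuscript*

**Abstract.** We count the angles at which a local method for the maximal angle problem can be trapped. Let $\mathcal P_n$ be the cone of positive semidefinite matrices of order $n$, and let $Q$ be a $(k+1)$-dimensional ellipsoidal cone in the same space. For each fixed $k\ge2$, the largest possible number of acute locally maximal angles between $\mathcal P_n$ and $Q$ has order $n^k$. This order is reached by an isometric copy of any prescribed ellipsoidal cone. Another isometric copy has at least a constant times $n^{2k-2}$ obtuse locally maximal angles. The algorithm of de Oliveira, Sessa and Sossa, with positive prox-parameters and steps at most one, converges to each constructed angle from an open set of initial points. We also obtain the sharp order $n^k$ for the number of locally maximal values in the joint numerical radius problem for $k$ symmetric matrices.

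*Mathematics Subject Classification*: 52A40; 90C26; 15A18; 15A60.

*Keywords*: Critical angle; Local maximum; Semidefinite cone; Ellipsoidal cone; Joint numerical radius.

## 1 Introduction

The maximal angle between two closed convex cones is the value of a nonconvex program, whose stationary values are called critical angles. De Oliveira, Sessa and Sossa [5] designed an algorithm that computes a critical angle between two linear images of symmetric cones (LISC cones). They estimate the maximal angle by restarting it from $10^3$ random points. Convergence to a saddle point can be remedied by refining a local method, but convergence to a local maximizer cannot. We therefore ask how many different angles local maximizers can have.

Critical angles go back to Iusem and Seeger [9] for one cone and to Seeger and Sossa [14] for two. Orlitzky [13] showed that a nonobtuse maximal angle is attained at generators. Barbarino, Gillis and Sossa [1] proved that the problem is NP-hard for polyhedral cones. We study the pair formed by the two nonpolyhedral symmetric cones used in [5]: the semidefinite cone $\mathcal P_n$, and a linear image $Q$ of the Lorentz cone of $\mathbb R^{k+1}$.

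Our main result is that, for fixed $k\ge2$ and $n\to\infty$, the largest number $a_k(n)$ of acute locally maximal angles of such a pair satisfies
$$
\Big(\frac12-o(1)\Big)\Big(\frac{n}{k(k-1)}\Big)^{k}\le a_k(n)\le 12\cdot 2^k\binom{n+k+1}{k}.
$$
Both sides have order $n^k$. The lower bound holds even if the map defining $Q$ is an isometry, so it is not caused by a badly conditioned representation. For $k\ge3$, there are far more traps than the $O(n^2)$ numbers that describe the instance. Beyond the right angle we obtain order at least $n^{2k-2}$. Hence, for $k\geq3$, the word "acute" cannot be dropped from the upper bound.

The acute case is closely related to maximizing $\lambda_{\max}(\xi_1A_1+\dots+\xi_kA_k)$ over unit vectors $\xi$. For $k=2$ this is a numerical radius problem. It is known that there are then at most $n$ *global* maximizers unless the function is constant; see [12, Section 2]. We know of no published determination of the order of the number of local maxima for general $k$.

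Several ingredients have precedents. Polynomial upper bounds for problems with few quadratic forms are due to Barvinok [2] and to Grigoriev and Pasechnik [8]; ours is a Bézout count in the same spirit. Our one-variable construction adds oscillations at successive scales, as in Hilbert's construction of real plane curves, which was applied to three quadrics in [4]. Its bordering step uses the rank-one adjugate, as in Dixon's method [6]. Perturbations of a pencil whose largest eigenvalue is constant on the circle were studied by Lewis and Overton [11].

Section 2 fixes the terminology, and Section 3 proves the upper bound. Section 4 constructs matrix polynomials with many local maxima, and Section 5 turns them into cones. Section 6 treats the algorithm of [5] and, for comparison, solves its polyhedral test problem exactly. Section 7 concludes.

## 2 Main definitions and prerequisites

The space $\mathcal S^n$ of symmetric matrices carries the trace inner product. The Lorentz cone is
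$$\mathcal L^{k+1}_+=\{(\xi,t)\in\mathbb R^k\times\mathbb R:\|\xi\|\le t\}.$$
An *ellipsoidal cone* in $\mathbb R^{k+1}$ is its image under an invertible linear map.

For closed convex cones $P,Q$, let $S_{P,Q}$ be the set of pairs of unit vectors $(u,v)\in P\times Q$. The angle of such a pair is $\arccos\langle u,v\rangle$.

**Definition 1.** A pair $(u,v)\in S_{P,Q}$ is *critical* if
$$v-\langle u,v\rangle u\in P^*,\qquad u-\langle u,v\rangle v\in Q^*,$$
where the star denotes the dual cone. Its angle is then a *critical angle*. A *locally maximal angle* is the angle of a local maximizer of the angle on $S_{P,Q}$.

We track local maxima through perturbations with the following notion.

**Definition 2.** Let $f$ be a continuous function on a metric space. A *peak* of $f$ is a nonempty compact set $K$ such that $\max_Kf$ is attained only at interior points of $K$. This maximum is the *height* of the peak. A *stable angle* of $(P,Q)$ is the height of a peak of the angle on $S_{P,Q}$.

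Stable angles are locally maximal, and locally maximal angles are critical. The boundary of a peak is compact. So a peak of $f$ is also a peak of every continuous function that is uniformly close enough to $f$ on it, and the heights are close.

For a symmetric matrix $M$, put
$$\psi(M)=\max\{\langle X,M\rangle:X\succeq0,\ \|X\|=1\}.$$
The largest angle between $\mathcal P_n$ and a unit matrix $Y$ is $\arccos(-\psi(-Y))$. Let $M_+$ denote the positive semidefinite part of $M$. Since $\operatorname{tr}X\ge\|X\|$ for $X\succeq0$, we have
$$
\psi(M)=\begin{cases}\lambda_{\max}(M)&\text{if }M\preceq0,\\ \|M_+\|&\text{otherwise,}\end{cases}
\qquad
\psi(M-\tau I)\le\psi(M)-\tau\quad(\tau\ge0).\tag{1}
$$
The second case follows from the Cauchy–Schwarz inequality.

## 3 An upper bound for acute angles

We begin with a local version of the observation in [13].

**Lemma 1.** *If a local maximizer $(u,v)\in S_{P,Q}$ has an acute angle, then $u$ and $v$ span extreme rays of $P$ and $Q$.*

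*Proof.* Suppose that $u$ is a sum of two nonproportional elements of $P$. Then there is a unit vector $u'\perp u$ such that $u\cos\tau+u'\sin\tau\in P$ for all small $|\tau|$. The inner product of this vector with $v$ has second derivative $-\langle u,v\rangle<0$ at $\tau=0$, so it has no local minimum there. The same argument applies to $v$. ∎

We use Bézout's inequality in the following form [7, Example 8.3.1]. The intersection of a complex projective variety of degree $d$ with hypersurfaces of degrees $d_1,\dots,d_j$ has at most $d\,d_1\cdots d_j$ irreducible components, whatever their dimensions.

**Theorem 1.** *Let $k\geq2$ and $Q=H(\mathcal L^{k+1}_+)$, where $H:\mathbb R^{k+1}\to\mathcal S^n$ is linear and does not vanish on $\mathcal L^{k+1}_+\setminus\{0\}$. Then $(\mathcal P_n,Q)$ has at most $12\cdot2^k\binom{n+k+1}{k}$ acute locally maximal angles.*

The hypothesis on $H$ holds for every LISC representation [5, Lemma 2].

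*Proof.* Write $Y(\xi)=H(\xi,1)=Y_0+\sum_i\xi_iY_i$ and $q(\xi)=\|Y(\xi)\|^2$. Every extreme ray of $Q$ is spanned by some $Y(\xi)$ with $\|\xi\|=1$. By Lemma 1, the cosine $c>0$ of an acute locally maximal angle is therefore a locally minimal value of
$$\frac{w^\top Y(\xi)w}{\sqrt{q(\xi)}},\qquad \|w\|=\|\xi\|=1 .$$
The Lagrange conditions give real numbers $\lambda,\kappa,\nu$ with $c^2=\lambda\kappa$ and
$$\xi^\top\xi=1,\qquad \lambda=\kappa q(\xi),\tag{2}$$
$$Y(\xi)w=\lambda w,\tag{3}$$
$$w^\top w=1,\qquad w^\top Y_iw=\tfrac12\kappa\,\partial_iq(\xi)+\nu\xi_i\quad(1\le i\le k).\tag{4}$$

Let $V$ be the set of complex solutions of (2)–(4). On $V$ we have $\lambda=w^\top Y(\xi)w$. Differentiating along the smooth part of an irreducible component gives
$$d\lambda=2\lambda\,w^\top dw+\sum_i(w^\top Y_iw)\,d\xi_i=\tfrac12\kappa\,dq .$$
By (2), $q\,d\kappa=d\lambda-\kappa\,dq$. Hence $d(\lambda\kappa)=\kappa(2\,d\lambda-\kappa\,dq)=0$. Each component thus accounts for at most one acute angle.

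Equations (2) define a variety $Z\subset\mathbb C^{k+2}$, with coordinates $(\xi,\lambda,\kappa)$, of dimension $k$ and degree at most $6$. The remaining variables $(w,\nu)$ range over $\mathbb C^{n+1}$. The Segre embedding of $\mathbb P^{n+1}\times\overline Z$ has degree $\binom{n+k+1}{k}\deg Z$.

The equations (3) have degree one in each group of variables, so they are linear in the Segre coordinates. The $k+1$ equations (4) have degree at most two in each group, so they are quadratic in these coordinates. Hence $V$ has at most $6\cdot2^{k+1}\binom{n+k+1}{k}$ components. ∎

## 4 Matrix polynomials with many peaks

A *quadratic matrix* is a real symmetric matrix whose entries are polynomials of degree at most two. Put
$$p_r=1+\frac{r(r-1)}2 .$$

### 4.1 One variable

**Lemma 2.** *For every $r\ge1$ there is a quadratic matrix $N(x)$ of order $r$ in one variable such that:*

1. *$N(x)$ has at most one positive eigenvalue for every $x\in\mathbb R$;*
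2. *$\lambda_{\max}(N(x))$ has at least $p_r$ strict local maximizers at which it is positive.*

*Proof.* We construct by induction quadratic matrices $D_j$ of order $j$ with the following properties.

- (a) The coefficient of $x^2$ is positive definite.
- (b) The polynomial $\det D_j$ has $2j$ simple real zeros $x_1<\dots<x_{2j}$, and $D_j(x_i)\succeq0$ for every $i$.
- (c) The function $-\lambda_{\min}(D_j)$ has $p_j$ disjoint peaks of positive height contained in $[x_1,x_{2j}]$.

Start with $D_1=x^2-1$, and suppose that $D_j$ is given. By (a) and (b), $D_j\succ0$ outside $[x_1,x_{2j}]$. Also, $D_j(x_i)$ has corank one, so $\operatorname{adj}D_j(x_i)=v_iv_i^\top$ for some $v_i\ne0$.

Choose a monic polynomial $\Delta$ of degree $2j+2$ with simple real zeros, one to the left of $x_1$ and all others to the right of $x_{2j}$. Then $\Delta<0$ on an interval containing $[x_1,x_{2j}]$, and on $j$ further intervals to its right.

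Consider the linear map
$$b\longmapsto\big(v_i^\top b(x_i)\big)_{i=1}^{2j}$$
on the $2j$-dimensional space of affine functions $b:\mathbb R\to\mathbb R^j$. If $b$ is in its kernel, then $(\operatorname{adj}D_j)b$ has degree at most $2j-1$ and vanishes at $2j$ points, which forces $b=0$. The map is therefore bijective. Choose $b$ with $v_i^\top b(x_i)=\sqrt{-\Delta(x_i)}$ for all $i$, and put
$$a=\frac{\Delta+b^\top(\operatorname{adj}D_j)b}{\det D_j}.$$
The numerator vanishes at every $x_i$ and is monic of degree $2j+2$. So $a$ is a quadratic polynomial with positive leading coefficient. For $\varepsilon>0$, set
$$D_{j+1}=\begin{pmatrix}D_j&\varepsilon b\\ \varepsilon b^\top&\varepsilon^2a\end{pmatrix},\qquad\text{so that}\quad\det D_{j+1}=\varepsilon^2\Delta .$$

Property (a) holds because $b$ is affine. At a zero of $\Delta$, the block $D_j$ is positive definite and its Schur complement vanishes. This gives (b).

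As $\varepsilon\to0$, the function $-\lambda_{\min}(D_{j+1})$ tends to $\max\{-\lambda_{\min}(D_j),0\}$ uniformly on compact sets. So the $p_j$ old peaks survive for small $\varepsilon$. On each of the $j$ new intervals, $-\lambda_{\min}(D_{j+1})$ is positive, and it vanishes at the endpoints. Their closures are $j$ new disjoint peaks. Since $p_j+j=p_{j+1}$, property (c) follows.

Now let $N=-D_r$. Its inertia is constant between consecutive zeros of its determinant, and at each zero it is negative semidefinite of corank one. This proves the first assertion.

In particular, $\lambda_{\max}(N)$ is simple, hence analytic, wherever it is positive. Each component of that set is a bounded interval at whose endpoints the function vanishes. So the function is not constant there, and its local maximizers are strict. The second assertion now follows from (c). ∎

### 4.2 Several variables

Each further variable should multiply the number of peaks by $r$. A Kronecker sum would do so, but it would also multiply the order of the matrix by $r$. We instead attach a weakly coupled diagonal block, which serves all the peaks of $N$ at once and adds only $r$ rows per variable.

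**Proposition 1.** *Let $m,r\ge1$. There are quadratic matrices $M^-$ and $M^+$ of order $mr$ on $\mathbb R^m$ such that:*

1. *$\psi\circ M^-$ has $p_r\,r^{m-1}$ disjoint peaks of negative height;*
2. *$\psi\circ M^+$ has $p_r^{\,m}$ disjoint peaks of positive height.*

*Proof.* Take $N$ from Lemma 2 and write $\lambda=\lambda_{\max}(N)$. Select $p_r$ of its positive strict local maximizers $z$. Around them choose disjoint compact intervals $J_z$ on which $\lambda>0$ and $z$ is the only maximizer. After multiplying $N$ by a small positive constant, we may assume $\lambda(z)<1/(9r)$ for all these $z$.

Put $M^+(x)=N(x_1)\oplus\dots\oplus N(x_m)$. On each product $J_{z_1}\times\dots\times J_{z_m}$, formula (1) gives $\psi(M^+(x))^2=\sum_i\lambda(x_i)^2$. These products are the peaks required in the second assertion.

For the first assertion, it suffices to find a quadratic matrix $M$ such that $\lambda_{\max}\circ M$ has $p_rr^{m-1}$ disjoint peaks. Indeed, by (1), $M^-=M-CI$ then works for large $C$. If $m=1$, take $M=N$.

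Let $m\ge2$. Let $w(x_1)$ be a unit eigenvector for $\lambda(x_1)$, and choose $e\in\mathbb R^r$ with $e^\top w(z)\ne0$ for all selected $z$. Let $R(x)$ be the diagonal matrix of order $(m-1)r$ with entries
$$(x_i-l)^2,\qquad 2\le i\le m,\quad 1\le l\le r .$$
Define
$$M_\varepsilon(x)=\begin{pmatrix}N(x_1)&\varepsilon\,e\mathbf 1^\top\\ \varepsilon\,\mathbf 1e^\top&-R(x)\end{pmatrix}.$$
For $x_1\in J_z$, the largest eigenvalue of $M_0(x)$ is $\lambda(x_1)>0$, and all others are nonpositive. Second-order perturbation theory [10, Chapter II] gives, uniformly on compact sets with $x_1\in J_z$,
$$\lambda_{\max}(M_\varepsilon(x))=\lambda(x_1)+\varepsilon^2g(x)+o(\varepsilon^2),\tag{5}$$
where
$$g(x)=\big(e^\top w(x_1)\big)^2\sum_{i=2}^m\sum_{l=1}^r\frac1{\lambda(x_1)+(x_i-l)^2}.$$

Take $x_1=z$. The inner sum exceeds $9r$ when $x_i\in\{1,\dots,r\}$, and it is less than $9r$ when $x_i$ is at distance $1/3$ from an integer. Hence each of the $r^{m-1}$ boxes
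$$B=\prod_{i=2}^m\big[l_i-\tfrac13,\ l_i+\tfrac13\big],\qquad l_i\in\{1,\dots,r\},$$
is a peak of $g(z,\cdot)$.

Let $x^\varepsilon$ be any maximizer of $\lambda_{\max}(M_\varepsilon)$ on $J_z\times B$. By (5), $x_1^\varepsilon\to z$ as $\varepsilon\to0$. Since $\lambda(x_1^\varepsilon)\le\lambda(z)$, (5) also gives
$$g(x^\varepsilon)\ge\max_Bg(z,\cdot)-o(1).$$
Every accumulation point of $x^\varepsilon$ is therefore interior to $J_z\times B$. For small $\varepsilon$, all the disjoint sets $J_z\times B$ are thus peaks of $\lambda_{\max}(M_\varepsilon)$. ∎

## 5 Angles between the semidefinite cone and an ellipsoidal cone

A cone is described by a linear pencil, so we must first remove the quadratic terms. The curvature of the sphere will supply them. Let $k=m+1$, write $\xi=(\xi_0,\xi')\in\mathbb R\times\mathbb R^m$, and parametrize the unit sphere, minus one point, by
$$\sigma(x)=\frac{(1-\|x\|^2,\ 2x)}{1+\|x\|^2},\qquad x\in\mathbb R^m .$$

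**Lemma 3.** *For every quadratic matrix $M$ of order $s$ on $\mathbb R^m$, there are linear maps $A_\varepsilon:\mathbb R^k\to\mathcal S^{ks}$ such that*
$$\lim_{\varepsilon\downarrow0}\frac{\psi\big(A_\varepsilon(\sigma(x))-I\big)}{\varepsilon}=\frac{\psi(M(x))}{(1+\|x\|^2)^2}\qquad\text{uniformly for }\|x\|\le1 .$$

*Proof.* Put
$$B(\xi)=\begin{pmatrix}\xi_0&\xi'^\top\\ \xi'&-\xi_0I_m\end{pmatrix}.$$
For $\xi=\sigma(x)$ with $\|x\|\le1$, this matrix has the simple eigenvalue $1$, with eigenvector $(1,x)$. Its other eigenvalues belong to $\{-1,-\xi_0\}$ and are nonpositive. Thus the columns of $W(x)=\binom1x\otimes I_s$ span the top eigenspace of $B(\xi)\otimes I_s$, and $W^\top W=(1+\|x\|^2)I_s$.

With $F_0=M(0)$, we can write
$$M(x)=(1-\|x\|^2)F_0+2\sum_{i=1}^mx_iF_i(x)$$
for affine symmetric matrices $F_i(x)$. Every affine symmetric matrix $F(x)=F^0+\sum_jx_jF^j$ equals $W(x)^\top\widehat FW(x)$ for a constant $\widehat F\in\mathcal S^{ks}$. To see this, put $F^0$ in block $(0,0)$, put $F^j/2$ in blocks $(0,j)$ and $(j,0)$, and put zeros elsewhere. Define
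$$A_\varepsilon(\xi)=B(\xi)\otimes I_s+\varepsilon\sum_{i=0}^m\xi_i\widehat F_i .$$

At $\xi=\sigma(x)$, the compression of $\sum_i\xi_i\widehat F_i$ to the top eigenspace is $M(x)/(1+\|x\|^2)^2$. By first-order perturbation theory, the $s$ largest eigenvalues of $A_\varepsilon(\sigma(x))-I$ are
$$\frac{\varepsilon\,\lambda_j(M(x))}{(1+\|x\|^2)^2}+O(\varepsilon^2),\qquad1\le j\le s .$$
The others are at most $-1+O(\varepsilon)$. These estimates are uniform in $x$, because the spectral gap is at least one. The conclusion follows from (1) and the continuity of $\psi$. ∎

**Proposition 2.** *Let $M$ be a quadratic matrix of order $s$ on $\mathbb R^{k-1}$. Suppose that $\psi\circ M$ has $p$ disjoint peaks of negative (resp., positive) height. Let $E\subset\mathbb R^{k+1}$ be an ellipsoidal cone, and let $n\ge ks+k+1$. Then there is a linear isometry $H:\mathbb R^{k+1}\to\mathcal S^n$ such that $(\mathcal P_n,H(E))$ has at least $p$ distinct acute (resp., obtuse) stable angles.*

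*Proof.* *Step 1: distinct heights.* For a peak $K$ and $a=(a_0,a')\in\mathbb R^k$, let
$$h_K(a)=\max_{x\in K}\psi\big(M(x)+(a_0+a'^\top x)I\big).$$
This is a maximum of affine functions of $a$, so it is differentiable almost everywhere. Where it is differentiable, its gradient is $(\operatorname{tr}X)(1,x)$ for some $x\in K$ and some unit matrix $X\succeq0$.

For disjoint peaks $K,K'$, these gradients cannot agree. The closed set $\{h_K=h_{K'}\}$ therefore has empty interior. Adding a suitable small term $(a_0+a'^\top x)I$ to $M$, we may assume that the $p$ heights are distinct.

*Step 2: peaks on the boundary of the cone.* Write $E=G(\mathcal L_+^{k+1})$ with $G$ invertible. Since $n-ks\ge k+1$, there is a linear isometry $U:\mathbb R^{k+1}\to\mathbb R^{n-ks}$ that sends $G(\sigma(0),1)$ to a vector with positive entries.

Replace $M(x)$ by $M(x/\delta)$, and each peak $K$ by $\delta K$. For small $\delta>0$, the following hold.

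- The peaks lie in the unit ball.
- The entries of $UG(\sigma(x),t)$ are positive for $x$ in a peak and $1\le t\le1+\delta$.
- The sets remain peaks, with distinct heights of unchanged sign, of the function
$$\frac{\psi(M(x))}{(1+\|x\|^2)^2\,\|G(\sigma(x),1)\|}.$$

The last item holds because, on the peaks, the denominator tends uniformly to a positive constant as $\delta\to0$.

Fix such a $\delta$, take $A=A_\varepsilon$ from Lemma 3, and put
$$f(x,t)=\frac{\psi\big(A(\sigma(x))-tI\big)}{\|G(\sigma(x),t)\|},\qquad t\ge1 .$$
For small $\varepsilon$, the same $p$ sets are peaks of $f(\cdot,1)$, with distinct heights of the prescribed sign.

*Step 3: moving into the cone.* Fix $x$ in a peak, and let $\alpha(t)$ and $\rho(t)$ be the numerator and the denominator of $f(x,t)$. By (1),
$$\alpha(t)\le\alpha(1)-(t-1).$$
Also $|\rho(t)/\rho(1)-1|\le C(t-1)$, where $C$ depends only on $G$. Since $\alpha(1)=O(\varepsilon)$ uniformly, we may assume $C|\alpha(1)|<1$. Then $\alpha(t)<\alpha(1)\rho(t)/\rho(1)$ for $t>1$, that is, $f(x,t)<f(x,1)$.

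Consequently, each $K\times[1,1+\delta]$ is a peak of $f$ in the space $\mathbb R^{k-1}\times[1,\infty)$, with the same height as in Step 2.

*Step 4: completion to an isometry.* Define a linear map $T:\mathbb R^{k+1}\to\mathcal S^{ks}$ by $T(G(\xi,t))=tI-A(\xi)$. For small $\eta>0$, set
$$H(z)=\eta\,T(z)\ \oplus\ \operatorname{Diag}\big(U(I-\eta^2T^*T)^{1/2}z\big).$$
Then $\|H(z)\|=\|z\|$ for all $z$.

Consider the points $z=G(\sigma(x),t)$ with $(x,t)$ in the peaks of Step 3. As $\eta\to0$, the first block of $H(z)$ tends uniformly to zero, while the diagonal entries of the second stay above a positive constant. By (1), for small $\eta$ the second block does not affect $\psi(-H(z))$. The unit matrix $Y=H(z)/\|z\|$ then satisfies
$$\psi(-Y)=\eta f(x,t).$$

The map $(x,t)\mapsto Y$ is a homeomorphism onto a relatively open subset of the unit vectors of $H(E)$. We have thus found $p$ peaks of $Y\mapsto\psi(-Y)$ on these unit vectors. The product of each with $\{X\succeq0:\|X\|=1\}$ is a peak of the angle. A height $h$ gives the angle $\arccos(-h)$, which is acute for $h<0$ and obtuse for $h>0$. ∎

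**Theorem 2.** *Let $k\ge2$, $r\ge1$ and $n\ge k(k-1)r+k+1$. For every ellipsoidal cone $E\subset\mathbb R^{k+1}$, there are linear isometries $H^-,H^+:\mathbb R^{k+1}\to\mathcal S^n$ such that:*

1. *$(\mathcal P_n,H^-(E))$ has at least $\big(1+\binom r2\big)\,r^{k-2}$ distinct acute stable angles;*
2. *$(\mathcal P_n,H^+(E))$ has at least $\big(1+\binom r2\big)^{k-1}$ distinct obtuse stable angles.*

*In particular, for each fixed $k\geq2$, the order $n^k$ in Theorem 1 is sharp. For $k\ge3$, no bound of that order holds for obtuse angles.*

*Proof.* Combine Propositions 1 and 2 with $m=k-1$ and $s=(k-1)r$. For the last assertions, take $r=\lfloor(n-k-1)/(k(k-1))\rfloor$. The two counts then have orders $n^k$ and $n^{2k-2}$. ∎

The joint numerical radius of $A_1,\dots,A_k\in\mathcal S^n$ is the maximum of $\lambda_{\max}(\sum_i\xi_iA_i)$ over $\|\xi\|=1$.

**Corollary 1.** *For fixed $k\ge2$, the largest possible number of locally maximal values of $\lambda_{\max}(\sum_i\xi_iA_i)$ on the unit sphere has order $n^k$.*

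*Proof.* A local maximizer $\xi$ and a unit top eigenvector $w$ satisfy (2)–(4) with $Y(\xi)=\sum_i\xi_iA_i$ and $q\equiv1$. The proof of Theorem 1 gives $d\lambda=0$ on each component, and the same bound on the number of components.

For the lower bound, apply Steps 1 and 2 above to $M^-$, omitting the factor $\|G(\sigma(x),1)\|$. On a peak of negative height, $\psi(A(\xi)-I)=\lambda_{\max}(A(\xi))-1$. Since $\lambda_{\max}(A(\xi))$ is close to one there, a zero block may be added to reach order $n$. ∎

## 6 Consequences for the partial linearization algorithm

### 6.1 Every stable angle traps the algorithm

Algorithm 1 of [5] works on a compact convex set $\Omega$, a product of two spectraplexes, and minimizes the cosine $\Phi$ of the angle. For the cones of Theorem 2 we use the representations given by the identity of $\mathcal S^n$ and by $H^\pm G$, where $E=G(\mathcal L^{k+1}_+)$. These maps are injective, so normalization identifies $\Omega$ homeomorphically with $S_{P,Q}$.

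We take prox-parameters $\mu_1,\mu_2>0$ and an initial Armijo step $\beta\le1$, which keeps the iterates feasible. We use the following facts from [5, Section 5].

- An iteration replaces $z$ by $z+\tau d(z)$, with $0<\tau\le\beta$, and does not increase $\Phi$.
- The direction $d$ vanishes at stationary points. It is continuous, because it is given by Euclidean projections.
- Accumulation points of the iterates are stationary [5, Theorem 4].

**Corollary 2.** *With these parameters, each stable angle $\theta$ in Theorem 2 has a nonempty relatively open set of initial points from which the computed angles converge to $\theta$.*

*Proof.* First, $\Phi$ has finitely many stationary values. At a stationary point $z$ we have $\langle\nabla\Phi(z),z'-z\rangle\ge0$ for all $z'\in\Omega$. So the derivative of $\Phi$ vanishes along every differentiable path of stationary points. The stationary set is semialgebraic, and hence has finitely many components, each connected by piecewise differentiable paths [3].

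Let $K\subset\Omega$ be a peak of height $\theta$, and let $C\subset\operatorname{int}K$ be its compact set of maximizers. Let $K_\gamma$ consist of the points of $K$ with angle greater than $\theta-\gamma$. As $\gamma\downarrow0$, these sets shrink to $C$, on which $d=0$. For small $\gamma$, therefore, $K_\gamma$ is relatively open, and a step from $K_\gamma$ is too short to leave $K$. Since the angle does not decrease, the iterates remain in $K_\gamma$.

Their angles converge to a critical angle in $(\theta-\gamma,\theta]$. For small $\gamma$, the only such angle is $\theta$. ∎

### 6.2 Comparison with the polyhedral test problem

The polyhedral experiments of [5] use $P=\mathbb R^n_+$ and the Schur cone
$$Q=\{v:\ v_1+\dots+v_i\ge0\text{ for } i<n,\ \ v_1+\dots+v_n=0\}.$$
Its dual $Q^*$ consists of the nonincreasing vectors. The critical angles for $n=5$ were computed in [14]. In every dimension, they turn out to be indexed by Farey fractions, and few of them are traps.

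**Proposition 3.** *Let $n\ge2$. The critical angles of this pair are exactly*
$$\pi-\arcsin\sqrt{j/\ell},\qquad1\le j<\ell\le n .$$
*The locally maximal angles are exactly the $n-1$ values with $j=1$.*

*Proof.* Let $(u,v)$ be critical and $c=-\langle u,v\rangle$. The vector $v$ has entries of both signs and $v+cu\ge0$, so $0<c<1$. The vector $z=u+cv$ is nonincreasing and orthogonal to $v$. Summation by parts shows that $v$ sums to zero on each maximal block of indices where $z$ is constant.

Since $v+cu\perp u$, we have $v_i=-cu_i$ and $z_i=(1-c^2)u_i$ when $u_i>0$. Otherwise $z_i=cv_i$. Take a block of length $\ell$ containing $j\ge1$ indices with $u_i>0$. The zero-sum condition reads $(\ell-j)/c=jc/(1-c^2)$, that is, $1-c^2=j/\ell$.

Suppose that $j\ge2$, and let $i<i'$ be two such indices. Then $v_i=v_{i'}<0$. For small $\tau>0$, the vector $v'=v+\tau(e_i-e_{i'})$ lies in $Q$. Its angle with its entrywise negative part is obtuse, with squared cosine $(c^2+2\tau^2)/(1+2\tau^2)>c^2$. So a local maximizer has $j=1$.

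Conversely, let $v$ be proportional to the vector with $\ell-j$ entries equal to $j$, followed by $j$ entries equal to $j-\ell$, and then zeros. Let $u$ be its normalized negative part. Direct substitution shows that $(u,v)$ is critical with $1-c^2=j/\ell$.

Finally, split the indices into consecutive blocks of length $\ell$, followed if necessary by a shorter block. Let the unit vector $u$ be supported on the last indices of the full blocks, with strictly decreasing positive values. For a vector $y$, let $\bar y$ be obtained by averaging within blocks. Then $\bar u-u\in Q$ forms the angle $\pi-\arcsin\sqrt{1/\ell}$ with $u$. For a unit vector $u'\ge0$ near $u$, we have $\overline{u'}\in Q^*$. Hence, for every unit $v'\in Q$,
$$-\langle u',v'\rangle\le\|u'-\overline{u'}\|\le\sqrt{1-1/\ell}.$$
So this angle is locally maximal. ∎

For $n=5$ there are nine critical angles. The four locally maximal ones are approximately $0.7500\pi$, $0.8041\pi$, $0.8333\pi$ and $0.8524\pi$. These are exactly the values returned by both solvers in [5, Table 3].

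## 7 Conclusions

For the semidefinite cone of order $n$ and an ellipsoidal cone of fixed dimension $k+1\ge3$, we have shown that: a) the worst-case number of acute locally maximal angles has order $n^k$; b) the worst-case number of obtuse ones has order at least $n^{2k-2}$; c) all the constructed angles attract the algorithm of [5] under the parameter choices of Section 6.1. Its convergence theorem therefore cannot be strengthened to convergence to the maximal angle from almost every initial point, even for two isometrically embedded symmetric cones.

The constructed angles are close to $\pi/2$, and we have not estimated their spacing or the sizes of their basins. The constants in a) differ by a factor depending on $k$. We have no matching upper bound in b), and we do not know whether the obtuse count is polynomial in $n$ for each fixed $k$.
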